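# The edge expansion of the fractional stable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** The graph of the stable set polytope has small diameter, and its edge expansion is at least one. Michini and Sassano showed that the first property survives in the edge relaxation, the *fractional stable set polytope* FSTAB($G$). We ask whether the second one survives too, and we show that it does not. There are arbitrarily large $n$-node graphs $G$ of maximum degree three, each a tree plus one edge, for which FSTAB($G$) has edge expansion at most $2^{-n/500}$. These polytopes have only $2n$ facets, and deleting or adding one suitable inequality restores expansion at least one. Long paths are necessary for this collapse: if $G$ is connected and has no path on more than $\ell$ nodes, the expansion is at least $8^{-\ell}/(2n+2)$. We also prove that approximating the number of vertices of FSTAB($G$) is NP-hard, even if $G$ has maximum degree three and only one odd cycle.

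**Keywords** Polytope · Edge expansion · Stable set problem · Random walk

**Mathematics Subject Classification** 52B05 · 90C57 · 05C48 · 68Q17

## 1 Introduction

The *edge expansion* $h(P)$ of a polytope $P$ is the minimum of $|\partial X|/|X|$ over the nonempty sets $X$ containing at most half of the vertices of $P$. Here $\partial X$ is the set of edges of $P$ with exactly one end in $X$. The parameter matters for random walks: a small diameter guarantees that short routes exist, but a set with few outgoing edges can still trap a walk for a long time. Mihail and Vazirani conjectured that $h(P)\ge 1$ for every $(0,1)$-polytope (see [12]). Independently of the general conjecture, this bound has been proved for several families, including matroid base polytopes [1] and the stable set polytope STAB($G$) of every graph [12, Corollary 14]. For half-integral polytopes, Cardinal and Pournin [3] found both kinds of behaviour. Half-integral zonotopes have expansion at least $7/12$, while the convex hulls of certain specially designed subsets of $\{0,\frac12,1\}^d$ have expansion below $d\,2^{-d/2}$.

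We consider the *fractional stable set polytope* FSTAB($G$), which is half-integral and whose graph contains that of STAB($G$) as an induced subgraph. Michini and Sassano [15] described its pivots graphically and proved that its diameter is at most $|V(G)|$. Thus the bound that STAB($G$) enjoys as a $(0,1)$-polytope [16] is not harmed by the fractional vertices. Del Pia and Xu [5] recently obtained the same bound for the standard relaxation of the Boolean quadric polytope. This suggests a question that, to our knowledge, has not been raised: *does FSTAB($G$) also inherit the expansion of STAB($G$), at least up to a polynomial factor?*

Our main result is that it does not. Any connected nonbipartite graph can be given exponentially small expansion by attaching a tree to it (Theorem 3). Starting from a triangle, we obtain an $n$-dimensional polytope with $2n$ facets and expansion at most $2^{-n/500}$. It lies between two stable set polytopes and differs from each by a single inequality. Our exponent is weaker than that of [3]. What is new is that the collapse occurs in a standard relaxation, with two variables per inequality, on the sparsest connected graphs for which this relaxation is not integral.

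We complement this with a lower bound for all connected nonbipartite graphs (Theorem 1). It shows that, apart from a factor linear in $n$, the loss is at most exponential in the length of a longest path of $G$. We also show that approximately counting the vertices of FSTAB($G$) is NP-hard for graphs of maximum degree three with one odd cycle (Theorem 2). Guo and Jerrum proved hardness of this kind for perfect 2-matching polytopes [7] and for general $(0,1)$-polytopes [8].

We speak of *nodes* of graphs and *vertices* of polytopes. We write $G[U]$ for the subgraph induced by $U$, and we identify a connected component with its node set. A *singleton* is a component with one node. The set of indices of the nonzero entries of $x$ is $\operatorname{supp}(x)$. We put $\varphi=(1+\sqrt5)/2$. By the Fibonacci recurrence, a path on $j$ nodes has between $\varphi^j$ and $2\varphi^j$ stable sets.

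Sections 2 and 3 describe the vertices and edges of FSTAB($G$) through their supports. Section 4 proves the lower bound. Section 5 introduces the trees used in our constructions and proves the hardness result. Section 6 proves the main theorem.

## 2 The fractional stable set polytope

**Assumption 2.1** $G=(V,E)$ is a simple connected graph with $n\ge2$ nodes.

Under this assumption,
$$\mathrm{FSTAB}(G)=\{x\in\mathbb R^V_+ : x_u+x_v\le 1\ \ \forall\, uv\in E\}.$$
All $n+|E|$ inequalities define facets, and FSTAB($G$) = STAB($G$) exactly when $G$ is bipartite (see [15]). We write $\nu(G)$ for the number of vertices of FSTAB($G$).

An edge $uv$ is *tight* at a point $z\in\mathrm{FSTAB}(G)$ if $z_u+z_v=1$, and *slack* otherwise. Let $G_z$ be the spanning subgraph formed by the tight edges. Call a component of $G_z$ *free* if it is bipartite (possibly a singleton) and has no $0$-valued node. The directions of the smallest face containing $z$ are the vectors $d$ with $d_u+d_v=0$ on tight edges and $d_v=0$ on $0$-valued nodes. Hence *the dimension of this face is the number of free components of $G_z$.*

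**Definition 1** A set $U\subseteq V$ is *admissible* if every component of $G[U]$ is a singleton or is nonbipartite. The vector $x^U$ then has value $1$ on the singletons of $G[U]$, value $\frac12$ on the rest of $U$, and value $0$ outside $U$.

The next lemma restates the classical description of the vertices [17].

**Lemma 1** *The vertices of* FSTAB($G$) *are the vectors $x^U$ with $U$ admissible.*

*Proof* Let $z$ be a vertex, so that $G_z$ has no free component. A component with a $0$-valued node is $(0,1)$-valued, and a nonbipartite one is $\frac12$-valued. The $1$-valued nodes are singletons of $G[\operatorname{supp}(z)]$. Every edge between $\frac12$-valued nodes is tight, so the other components of $G[\operatorname{supp}(z)]$ are the nonbipartite components of $G_z$.

Conversely, $x^U$ is feasible. Its $\frac12$-valued nodes lie in nonbipartite components of $G_{x^U}$, and each $1$-valued node has a tight edge to a $0$-valued node. So no component is free. □

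## 3 A graphic characterization of adjacency

For two vertices $x,y$, put
$$D(x,y)=\{v\in V: x_v\neq y_v\},\qquad W(x,y)=\operatorname{supp}(x)\cup\operatorname{supp}(y).$$
The following criterion is essentially known. It combines Chvátal's criterion for stable sets [4] with [15, Lemma 2], and it parallels the description of circuits in [11].

**Lemma 2** *Two distinct vertices $x,y$ are adjacent if and only if $D(x,y)$ is connected by edges that are tight at both $x$ and $y$.*

*Proof* Let $z=(x+y)/2$ and $D=D(x,y)$. The edges of $G_z$ are those tight at both vertices, and $x-y$ takes opposite values at the ends of each of them. Hence $D$ is a union of components of $G_z$, all of them free. If $x$ and $y$ are adjacent, there is only one free component, so $D$ is connected.

Conversely, suppose that $D$ is one component. At each of $x$ and $y$, either all nodes of $D$ are $\frac12$-valued or none is. Since the two vertices differ on $D$, we may assume that $x$ is integral on $D$.

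Let $K\ne D$ be a component of $G_z$ and let $v\in K$. If $x_v=y_v=\frac12$, the component of $G[\operatorname{supp}(x)]$ containing $v$ avoids $D$. Its edges are therefore tight at both vertices, and $K$ is nonbipartite. If $x_v=y_v\in\{0,1\}$, then $v$ or a neighbour of $v$ is a $0$-valued node of $K$. Thus $D$ is the only free component. □

**Definition 2** A set $C\subseteq V$ is *anchored* if every component of $G[C]$ is nonbipartite. The empty set is anchored.

We will need to add an anchored set to a support one node at a time. The intermediate sets may be inadmissible. In that case we represent them by edges of the polytope instead of vertices.

**Lemma 3** *Let $Z$ be admissible and $C$ anchored. Then $Z\cup C$ is admissible, and there is a walk on* FSTAB($G$) *from $x^Z$ to $x^{Z\cup C}$ in which any two consecutive vertices $x,y$ satisfy $Z\subseteq W(x,y)\subseteq Z\cup C$.*

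*Proof* By treating the components of $G[C]$ successively, we may assume that $G[C]$ is connected. Order its nodes $c_1,\dots,c_t$ so that every initial segment induces a connected graph. Let $Z_j=Z\cup\{c_1,\dots,c_j\}$. For $j\geq1$, let $K_j$ be the component of $G[Z_j]$ containing $c_1,\dots,c_j$. All other components of $G[Z_j]$ are components of $G[Z]$. In particular, $Z_t$ is admissible.

If $Z_j$ is admissible, let $\mathcal E_j=\{x^{Z_j}\}$. Otherwise $K_j$ is bipartite with at least two nodes, and deleting either of its colour classes from $Z_j$ leaves an admissible set. Let $\mathcal E_j$ then consist of the two corresponding vertices. They are adjacent by Lemma 2, and the union of their supports is $Z_j$.

It suffices to show that $\mathcal E_{j-1}$ and $\mathcal E_j$ intersect, or contain adjacent vertices $x,y$ with $W(x,y)=Z_j$. If $c_j\in Z$, the two sets are equal. So let $c_j\notin Z$ and pick $x\in\mathcal E_{j-1}$. If there are two choices, pick one at which $c_j$ has a $1$-valued neighbour in $K_{j-1}$.

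Let $Q$ consist of $c_j$ and all bipartite components of $G[Z_{j-1}]$ adjacent to $c_j$, singletons included. Then $x$ is integral on $Q$, and $Q$ is connected by edges tight at $x$. There are three cases.

- If $K_j$ is nonbipartite, then $y=x^{Z_j}$ equals $\frac12$ on $Q$ and agrees with $x$ elsewhere. By Lemma 2, $x$ and $y$ are adjacent.
- If $K_j=\{c_j\}$, then $y=x^{Z_j}$ differs from $x$ only at $c_j$, so again they are adjacent.
- Otherwise $K_j=Q$ is bipartite with at least two nodes. On $Q$, the vector $x$ is the incidence vector of a colour class, so $x\in\mathcal E_j$.

In the first two cases $W(x,y)=Z_j$. □

## 4 A lower bound on the edge expansion

Given an ordering $v_1,\dots,v_n$ of $V$, let $V_i=\{v_1,\dots,v_i\}$. Let $B_i$ consist of $v_i$ and the nodes of $V_{i-1}$ that have a neighbour outside $V_{i-1}$. The minimum over all orderings of $\max_i|B_i|$ is the pathwidth of $G$ plus one [13].

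**Definition 3** The *odd width* $w(G)$ of a nonbipartite graph $G$ is the least $w$ such that, for some ordering, every $B_i$ is contained in an anchored set with at most $w$ nodes.

The next proof uses canonical paths with a complementary encoding, a method of Jerrum and Sinclair [9]. Sweeping along an ordering with small boundaries is also a known device, see for instance [2]. Lemma 3 allows us to carry out such a sweep along the edges of FSTAB($G$).

**Theorem 1** *If $G$ is connected and nonbipartite, then*
$$h(\mathrm{FSTAB}(G))\ \ge\ \frac{8^{-w(G)}}{2n+2}.$$

*Proof* Let $w=w(G)$ and $\nu=\nu(G)$. Fix an ordering and anchored sets $C_i\supseteq B_i$ with $|C_i|\le w$, and put $C_0=C_{n+1}=\emptyset$. Every edge between $V_i$ and $V\setminus V_i$ has an end in $C_i\cap C_{i+1}$.

For admissible sets $U,U'$ and $0\le i\le n$, define
$$M_i=(U'\cap V_i)\cup(U\setminus V_i),\qquad M_i'=(U\cap V_i)\cup(U'\setminus V_i).$$
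We claim that $M\cup C$ is admissible for $M\in\{M_i,M'_i\}$ and $C\in\{C_i,C_{i+1}\}$. Let $K$ be a component of $G[M\cup C]$. If $K$ meets $C$, it is nonbipartite. Otherwise no edge with an end in $K$ has an end in $C$. Then $K$ and all its neighbours lie on one side of the partition $(V_i,V\setminus V_i)$, so $K$ is a component of $G[U]$ or of $G[U']$. This proves the claim.

We join $x^U$ to $x^{U'}$ in stages $i=0,\dots,n$. Stage $i$ applies Lemma 3 once forwards and once backwards, passing through the vertices with supports
$$M_i\cup C_i,\qquad M_i\cup C_i\cup C_{i+1},\qquad M_i\cup C_{i+1}.$$
Consecutive stages fit together, because $M_i$ and $M_{i+1}$ can differ only at $v_{i+1}\in C_{i+1}$.

Fix $i$ and an edge $xy$ of the polytope. If stage $i$ uses $xy$, then $M_i$ agrees with $W(x,y)$ outside $C_i\cup C_{i+1}$. Therefore $M_i$ and $M'_i$, and hence $U$ and $U'$, are determined by the three sets
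$$M'_i\cup C_i,\qquad M'_i\cap C_i,\qquad M_i\cap(C_i\cup C_{i+1}).$$
These have at most $\nu$, $2^w$ and $4^w$ possible values, respectively. So each edge is used by the walks of at most $(n+1)8^w\nu$ ordered pairs.

Finally, let $X$ be a set of at most $\nu/2$ vertices. At least $|X|\nu/2$ walks lead from $X$ to its complement, and each uses an edge of $\partial X$. Hence $|X|\nu/2\le|\partial X|(n+1)8^w\nu$. □

**Corollary 1** *Let $G$ be connected.*

(i) *If no path of $G$ has more than $\ell$ nodes, then $h(\mathrm{FSTAB}(G))\ge 8^{-\ell}/(2n+2)$.*

(ii) *If $G$ has pathwidth $p$ and every node lies in a connected nonbipartite subgraph with at most $\rho$ nodes, then $h(\mathrm{FSTAB}(G))\ge 8^{-\rho(p+1)}/(2n+2)$.*

*Proof* (i) For bipartite $G$ the expansion is at least one [12]. Otherwise, order the nodes by a depth-first search that begins by visiting the nodes of an odd cycle in cyclic order. Then $B_i$ lies on the path of the search tree from $v_1$ to $v_i$. The union of this path with the cycle is an odd cycle with a pendant path. Its node set is anchored and is covered by one path of $G$. So $w(G)\le\ell$.

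(ii) A union of anchored sets is anchored, so $w(G)\le\rho(p+1)$. □

## 5 Rooted trees and the number of vertices

A tree attached to a $\frac12$-valued node may contribute more supports than it has stable sets. We now measure this gain.

**Definition 4** Let $R$ be a rooted tree. A set $A\subseteq V(R)$ is *rooted* if every component of $R[A]$ that does not contain the root is a singleton. Let $a(R)$ be the number of stable sets of $R$, let $b(R)$ be the number of rooted sets, and put $\gamma(R)=b(R)/a(R)$.

The *comb* $T_k$ consists of a path on $k$ nodes, rooted at one end, with a path of four new nodes hanging from each of these $k$ nodes. The tree $S_k$ consists of a root with $k$ paths of two new nodes hanging from it. Thus $T_k$ has $5k$ nodes and $S_k$ has $2k+1$ nodes.

**Lemma 4** *We have $\gamma(T_k)\ge\frac12(24/23)^k$ and $\gamma(S_k)\ge\frac12(4/3)^k$.*

*Proof* A path on four nodes, rooted at one end, has $8$ stable sets, of which $5$ avoid the root. It has $5+3+2+1+1=12$ rooted sets, as one sees by counting according to the size of the component containing the root. Writing $a_k=a(T_k)$ and $b_k=b(T_k)$, we get $a_0=b_0=1$, $a_1=13$, and
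$$a_k=8a_{k-1}+40a_{k-2}\quad(k\ge2),\qquad b_k=8a_{k-1}+12b_{k-1}\quad(k\ge1).\tag{1}$$
Hence $b_k\ge12^k$. Since $8\cdot11.5+40<11.5^2$, induction gives $a_k\le2\cdot11.5^k$. The second bound follows from $a(S_k)=3^k+2^k$ and $b(S_k)=3^k+4^k$. □

To collect the gain $\gamma(R)$, a support must connect $R$ to an odd cycle. This has a price: a path on $L$ nodes has about $\varphi^L$ stable sets, but only one way of lying entirely in the support. The number of vertices therefore encodes a Steiner tree problem. The amplification below is of the standard kind used in [7, 10].

**Theorem 2** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\nu(G)$ within a factor $2^{n^{1-\varepsilon}}$, even if $G$ is connected, has maximum degree three and has exactly one odd cycle.*

*Proof* Let $\Gamma$ be a connected graph with $m$ edges and $t\ge2$ terminal nodes. It is NP-hard to compute the least number $\tau$ of edges in a subtree containing all terminals [6, ND12]. Fix an integer $q>2/\varepsilon$, and put $L=2m^q+1$ and $k=30Lm$. By Lemma 4, $b_k/a_k\ge\varphi^{Lm}$.

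Construct $G$ as follows.

- Replace each node $u$ of $\Gamma$ by a path on $2\deg(u)+4$ nodes, its *junction*. The nodes in even positions are its *ports*.
- Replace each edge $uv$ by a path on $L$ nodes, its *wire*, and join the ends of the wire to a port of $u$ and a port of $v$.
- For each terminal, join a port to the root of a new copy of $T_k$.
- For one terminal $u_0$, also join a port to a node of a new triangle.

Each port is used at most once, so the maximum degree is three. Since $L$ is odd, the triangle is the only odd cycle. The junctions have $O(m)$ nodes in total, and $n=O(Lm^2)$.

Take the triangle together with the junctions and wires of an optimal subtree. Add any rooted set in each comb. In each remaining wire, add any stable set avoiding its two ends. The result is admissible, so
$$\nu(G)\ge b_k^{\,t}\varphi^{(L-2)(m-\tau)}.$$

Conversely, let $U$ be admissible. There are $2^{O(m)}$ choices for its intersection with the junctions and the triangle, and for the set $F$ of edges of $\Gamma$ whose wires lie in $U$. Each other wire meets $U$ in an initial segment, a final segment and a stable set between them. This gives at most $2L^2\varphi^L$ choices per wire. Each comb meets $U$ in a rooted set.

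If $F$ connects all terminals, then $|F|\ge\tau$, and at most $b_k^{\,t}(2L^2)^m\varphi^{L(m-\tau)}$ choices remain. Otherwise $F$ fails to connect some terminal to $u_0$, and the comb of that terminal meets $U$ in a stable set. The number of remaining choices is then at most
$$a_kb_k^{\,t-1}(2L^2)^m\varphi^{Lm}\le b_k^{\,t}(2L^2)^m.$$
Altogether,
$$\log_\varphi\bigl(\nu(G)/b_k^{\,t}\bigr)=L(m-\tau)+O(m\log L).$$

An approximation within $2^{n^{1-\varepsilon}}$ changes the left-hand side by $O(L^{1-\varepsilon}m^2)$. Both error terms are $o(L)$, and $b_k$ can be computed from (1). For all large $m$ we therefore recover $\tau$ by rounding. □

In contrast, for bipartite graphs of maximum degree three, $\nu(G)$ is the number of stable sets and has a fully polynomial approximation scheme [18].

## 6 The edge expansion of the fractional stable set polytope

Fix a connected nonbipartite graph $H$ and a node $r$ of $H$. In this section, the constants hidden in $O(\cdot)$ depend only on $H$.

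Given a rooted tree $R$ and an integer $L\ge5$, we build a graph $G=G(R,L)$. Take $H$, a new node $s$, two copies $R_1,R_2$ of $R$ with roots $c_1,c_2$, and three paths $P_0,P_1,P_2$ on $L$ nodes each, called *legs*. Join one end of every leg to $s$. Join the other ends of $P_0,P_1,P_2$ to $r,c_1,c_2$, respectively.

```
                     +---- P1 ---- R1
    H ---- P0 ---- s |
                     +---- P2 ---- R2
```

Every edge outside $H$ is a bridge. The nodes outside $R_1$ and $R_2$ form the *core*. We abbreviate $a(R)$, $b(R)$, $\gamma(R)$ to $a$, $b$, $\gamma$.

**Definition 5** A leg is *taut* at a vertex $x$ if at most two of its $L-1$ edges are slack at $x$. Let $X$ be the set of vertices of FSTAB($G$) at which at least two legs are taut, and let $\bar X$ be the set of the remaining vertices.

The set $X$ is large because its vertices can collect the gain $\gamma$ in both trees. The set $\bar X$ is large because its legs are almost unconstrained. We will see that an edge between the two sets has two nearly rigid legs, and yet collects the gain at most once.

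**Lemma 5** *We have $|X|\ge b^2$ and $|\bar X|\ge\varphi^{3L-15}a^2$.*

*Proof* The union of the core with a rooted set of $R_1$ and a rooted set of $R_2$ is admissible. At the corresponding vertex, no leg has a slack edge. This gives the first bound.

For the second, consider the stable sets that avoid $H$, the node $s$, and the first four nodes and the last node of every leg. There are at least $\varphi^{3(L-5)}a^2$ of them. At each of them, every leg has at least three slack edges. □

**Lemma 6** *We have $|\partial X|=O(L^{11}\varphi^L ab)$.*

*Proof* Let $x\in X$ and $y\in\bar X$ be adjacent, and put $D=D(x,y)$ and $W=W(x,y)$. Then $D\subseteq W$, and $G[D]$ is connected by Lemma 2. Hence $D$ meets each leg in a subpath, possibly empty. Some leg is taut at $x$ but not at $y$, so $D$ meets the core. We use three observations.

(a) A node of $W\setminus D$ is $1$-valued at both vertices if it is isolated in $G[W]$, and $\frac12$-valued at both otherwise. Indeed, an isolated node is a singleton of both supports, and a node that is $1$-valued at both vertices has no neighbour in $W$.

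(b) A bridge of $G$ with both ends in $D$ is tight at both vertices, by Lemma 2.

(c) At any vertex, every $\frac12$-valued node is joined to $H$ by a path of $\frac12$-valued nodes. This follows from Lemma 1, since all odd cycles lie in $H$.

*Claim (1). At most one leg is contained in $W$.*

Suppose that a leg is contained in $W$. Its edges with no end in $D$ are tight at $y$ by (a). Its edges with both ends in $D$ are tight at $y$ by (b). At most two edges remain, so the leg is taut at $y$. Since $y\in\bar X$, this holds for at most one leg.

For $i=1,2$, let $A_i=W\cap V(R_i)$. Let $K_i$ be the component of $G[A_i]$ containing $c_i$, with $K_i=\emptyset$ if $c_i\notin W$.

*Claim (2). The set $A_i$ is rooted, and $D\cap V(R_i)$ is either empty or equal to $K_i$.*

A node of $A_i\setminus K_i$ has no path to the core in $G[W]$. It is therefore not in $D$, and by (c) it is not $\frac12$-valued. By (a), it is isolated in $G[W]$. Thus $A_i$ is rooted and $D\cap V(R_i)\subseteq K_i$.

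Suppose that $D$ meets $K_i$. Then $c_i\in D$, because $D$ is connected and meets the core. A node of $K_i\setminus D$ would be $\frac12$-valued at both vertices by (a). By (c), the same would hold for $c_i$, contradicting $c_i\in D$. Hence $K_i\subseteq D$.

*Claim (3). At least one of $A_1,A_2$ is stable.*

Suppose that $A_i$ is not stable, so that $|K_i|\ge2$. If $K_i$ avoided $D$, then by (a) and (c) there would be a path from $c_i$ to $H$ in $G[W]$. This path would contain $P_i$ and $P_0$, contradicting Claim (1). Hence $c_i\in D$ by Claim (2). If this held for both $i=1$ and $i=2$, the connected set $D$ would contain $P_1$ and $P_2$, again contradicting Claim (1).

We now count the pairs $(x,y)$ in three steps.

*The restriction of $x$ to the core.* On a taut leg, $x$ is determined by the positions of at most two slack edges and by one value in each of the resulting segments. This gives $O(L^2)$ choices. On an arbitrary leg, by (c), the $\frac12$-valued nodes form a segment at the end nearer to $H$, and the $1$-valued nodes form a stable set. This gives $O(L\varphi^L)$ choices. At least two legs are taut at $x$, and there are $O(1)$ choices on $H$ and $s$. The total is $O(L^5\varphi^L)$.

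*The restriction of $y$ to the core.* On each leg, $y$ differs from $x$ on a subpath. By (b), its values on this subpath are determined by one of them. This gives $O(L^2)$ choices per leg, and $O(L^6)$ choices on the core.

*The two trees.* By Claims (2) and (3), there are at most $2ab$ choices for $(A_1,A_2)$, and $W$ is then known. By Claim (2), there are at most four choices for the intersections of $D$ with the two trees. Both vertices vanish outside $W$, and (a) gives their values on $W\setminus D$. Finally, every node of $D$ in a tree is joined to the core by a path of bridges within $D$. By (b), its values at $x$ and $y$ are determined by the values on the core.

Multiplying the three counts proves the lemma. □

**Theorem 3** *Let $H$ be a connected nonbipartite graph and let $r$ be a node of $H$. There are arbitrarily large graphs $G$, each obtained by joining $r$ to a disjoint tree by one edge, in which all nodes outside $H$ have degree at most three and*
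$$h(\mathrm{FSTAB}(G))\le2^{-n/500},\qquad n=|V(G)|.$$
*Without the degree restriction, the bound can be improved to $2^{-n/38}$.*

*Proof* For $G=G(R,L)$, Lemmas 5 and 6 give
$$h(\mathrm{FSTAB}(G))\le\frac{|\partial X|}{\min\{|X|,|\bar X|\}}=O(L^{11})\cdot\max\Bigl\{\frac{\varphi^L}{\gamma},\ \frac{\gamma}{\varphi^{2L}}\Bigr\}.$$
Choose $L=\lfloor\frac23\log_\varphi\gamma\rfloor$, so that $\varphi^{3L/2}\le\gamma<\varphi^{3(L+1)/2}$. Provided that $L\ge5$, we obtain
$$h(\mathrm{FSTAB}(G))=O(L^{11}\varphi^{-L/2})=O(2^{-0.347L}).\tag{2}$$

Take $R=T_k$ and let $k$ grow. All nodes outside $H$ then have degree at most three. By Lemma 4, $\frac12(24/23)^k<\varphi^{3(L+1)/2}$, so $L\to\infty$ and $k\le17L+O(1)$. Hence
$$n=3L+10k+O(1)\le173L+O(1).$$
Since $173/0.347<500$, the first bound follows from (2) for all large $k$.

For $R=S_k$, Lemma 4 gives $k\le2.51L+O(1)$. Hence $n=3L+4k+O(1)\le13.04L+O(1)$, and $13.04/0.347<38$. □

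The order of the exponent cannot be improved: the graph of FSTAB($G$) is connected and has at most $2^n$ vertices by Lemma 1, so its expansion is at least $2^{1-n}$. Since $\ell\le n$, Theorem 3 also shows that the factor $8^{-\ell}$ in Corollary 1(i) cannot be replaced by $2^{-o(\ell)}$, even at the cost of a polynomial in $n$. We do not determine the best constants in these exponents.

**Corollary 2** *For arbitrarily large $n$, there is an $n$-node graph $G$ of maximum degree three, consisting of a tree plus one edge, such that:*

(i) FSTAB($G$) *has $2n$ facets, diameter at most $n$ and edge expansion at most $2^{-n/500}$;*

(ii) *deleting one suitable inequality gives a polytope with edge expansion at least one, and so does adding one suitable inequality;*

(iii) *the lazy simple random walk on the graph of* FSTAB($G$) *has mixing time at least $2^{n/500}/4$, and so does every Markov chain that moves along its edges and has uniform stationary distribution.*

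*Proof* Apply Theorem 3 with $H$ a triangle. The number of facets and the diameter bound are from [15], which proves (i).

Deleting the inequality of an edge of the triangle leaves the stable set polytope of a tree. Adding the clique inequality of the triangle gives STAB($G$), because $G$ is chordal, hence perfect, and so its clique and nonnegativity inequalities describe STAB($G$) [4]. Both polytopes have expansion at least one [12], which proves (ii).

For each chain in (iii), the bottleneck ratio is at most $h(\mathrm{FSTAB}(G))$. The mixing time to total variation distance $\frac14$ is at least one quarter of the reciprocal of this ratio [14, Sect. 7.2]. □

**Corollary 3** *Let $\mathcal G$ be a class of connected graphs that is closed under adding pendant nodes. If all its members are bipartite, then $h(\mathrm{FSTAB}(G))\ge1$ for every $G\in\mathcal G$. Otherwise $\mathcal G$ contains arbitrarily large graphs with $h(\mathrm{FSTAB}(G))\le2^{-|V(G)|/38}$.*
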